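# Robustness, relays and the number of maximal robustness structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint distributions of $n$ input variables and an output variable that is robust against knockouts form a finite union of irreducible components. These components are indexed by the maximal robustness structures of Rauh and Ay. We count them for binary inputs and robustness against the knockout of any single input. As $n\to\infty$, their number is asymptotic to $2e^{1/4}n^2\,2^{2^{n-1}}$.

In the same setting we describe almost all components. A typical structure singles out two inputs. It has two blocks that each contain about $3/16$ of the input states, and about $2^{n-4}$ blocks that consist of one state.

The main tool extends the bipartite case of the Hujter–Tuza bound for maximal independent sets to graphs in which only some vertices have a prescribed colour.

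*Keywords:* robustness, conditional independence, binomial edge ideals, hypercube, asymptotic enumeration.

## 1. Introduction

Let a system compute a random output $X_0$ from binary inputs $X_1,\dots,X_n$. Suppose that the inputs only take states in a set $\mathcal S\subseteq\{0,1\}^n$, and that the behaviour of the output must survive the loss of any one input. Following the programme of [2], Rauh and Ay [14] showed that this holds precisely when the behaviour is constant on the connected components, or *blocks*, of the subgraph of the hypercube induced by $\mathcal S$. Two demands on $\mathcal S$ therefore compete:

1. It should be large, so that the system is robust in many states.
2. It should have many blocks, so that the output can tell many states apart.

The choice of $\mathcal S$ is *maximal* if no state can be added without merging two blocks. The maximal choices index the irreducible components of the set of all robust joint distributions. To understand this set, one has to know how many they are and what they look like.

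We answer both questions asymptotically, for binary inputs and one knockout. The number of maximal choices is
$$\bigl(2e^{1/4}+o(1)\bigr)\,n^2\,2^{2^{n-1}},$$
and almost all of them come from one construction, up to a few local defects. The most obvious robust design, in which the output copies an input that is a function of the other inputs, accounts for a vanishing fraction. The dominant design uses two distinguished inputs together with the parity of the rest.

Section 2 gives the two constructions and states the results. Section 3 proves a counting inequality for partially coloured graphs, which has two connected extremal graphs, one for each construction. Section 4 shows that a nearly perfect packing of these two graphs in the hypercube is close to one of the constructions. Section 5 applies this to robustness structures. Section 6 excludes clusters of defects, and Section 7 counts the isolated defects, which produce the factor $e^{1/4}$.

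Maximal robustness structures are classified in the opposite case, where all inputs but one may be lost [4, 8, 14]. For one knockout, [14] lists them for three binary inputs; the related ideals are studied in [13, 15]. The closest counting result is the theorem of Kahn and Park [10] on maximal independent sets of the hypercube. It covers the structures that are maximal for a deterministic Boolean output, and these turn out to be rare (Remark 7). Our proof follows the three stages of [10]: a stability theorem for a graph bound, an isoperimetric argument, and an analysis of defects. The approximation procedures in Sections 5 and 6 are adapted from Sapozhenko's method (see [6]). The new difficulty is that the number of blocks is unbounded, which creates the second extremal graph.

## 2. Robustness structures and relays

Let $Q_n$ be the hypercube graph on $\{0,1\}^n$, and let $N=2^n$. We write $x+e_j$ for the neighbour of $x$ in direction $j$. Given $\mathcal S\subseteq Q_n$, the vertices in $\mathcal S$ are called *present* and the others *absent*. A vertex *sees* the blocks of its present neighbours. Logarithms have base 2, and $n$ is assumed to be large.

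**Definition 1.** A set $\mathcal S\subseteq Q_n$ is a *maximal structure* if every absent vertex sees at least two blocks. The number of maximal structures is denoted by $\operatorname{rob}(n)$.

In the language of [14], the blocks of such a set form a maximal $(n-1)$-robustness structure.

**Example 2** (Type I). Let $m=n-1$. For $z\in Q_m$ put $u_z=(0,z)$ and $u'_z=(1,z)$. For each $z$, let exactly one of $u_z,u'_z$ be present. Then no block contains both a vertex $u_z$ and a vertex $u'_y$.

**Example 3** (Type II). Let $m=n-2$. For $z\in Q_m$ put $u_z=(0,0,z)$ and $u'_z=(1,1,z)$. If $z$ has an even number of ones, put $v_z=(0,1,z)$ and $w_z=(1,0,z)$; otherwise exchange these two names. Thus $v_z$ is adjacent to $u_z$, to $u'_z$, and to $w_y$ for all neighbours $y$ of $z$.

Let all $w_z$ be absent. Choose the present vertices $u_z$ and $u'_z$ arbitrarily, and let $v_z$ be present unless both $u_z$ and $u'_z$ are. The sets obtained in this way, and their images under automorphisms of $Q_n$, are called *relay sets*.

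In both examples we call $z$ a *site* and write $M=2^m$. The vertices with index $z$ form the *fibre* over $z$, and the present ones form its *content*. The *standard* contents are $u$ and $u'$ in type I, and
$$uv,\qquad vu',\qquad uu',\qquad v$$
in type II. Each example yields $2^{N/2}$ sets, not all of them maximal. By symmetry there are $n$ versions of Example 2 and $4\binom n2$ versions of Example 3: one chooses two coordinates, a diagonal of their square, and a parity.

**Theorem 4.** *As $n\to\infty$,*
$$\operatorname{rob}(n)=\bigl(2e^{1/4}+o(1)\bigr)\,n^2\,2^{2^{n-1}}.$$

**Theorem 5.** *With probability tending to one, a uniformly random maximal structure in $Q_n$ differs from a relay set in at most $n\log n$ states. Moreover, it has two blocks of size $(\frac3{16}+o(1))2^n$, it has $(\frac1{16}+o(1))2^n$ blocks of size one, and it has at most $\log n$ further blocks.*

Both theorems are proved in Section 7.

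**Corollary 6.** *Let $X_1,\dots,X_n$ be binary, and let $X_0$ have a fixed number $d_0\ge2$ of states. The ideal of the conditional independence statements $X_0\perp X_i\mid X_{[n]\setminus\{i\}}$, $i\in[n]$, has $(2e^{1/4}+o(1))n^22^{2^{n-1}}$ minimal primes. Almost all components of the set of robust distributions have dimension $(d_0+6+o(1))2^{n-4}$.*

*Proof.* By [13, Theorem 7], the minimal primes correspond bijectively to the maximal structures. The component of a structure $\mathcal S$ with $b$ blocks is parametrized by an input distribution on $\mathcal S$ and one output distribution per block [14]. Its dimension is therefore $|\mathcal S|-1+(d_0-1)b$. Now apply Theorems 4 and 5. ∎

**Remark 7** (Relation to independent sets). A partial Boolean function that is robust against one knockout is a pair of sets $A,B\subseteq Q_n$ at distance at least two. Append a bit to each state so that the states in $A$ become even and those in $B$ become odd. The functions with no proper robust extension then become the maximal independent sets of $Q_{n+1}$. By [10], there are $(2+o(1))n2^{N/2}$ of these. Theorem 4 thus shows that, on all but a fraction $O(1/n)$ of the maximal structures, every robust Boolean function has a proper robust extension.

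## 3. Partially coloured graphs

In Section 5 we will learn, at small cost, the blocks that many vertices would join if they were present. This section counts the choices that remain.

A *partially coloured graph* $\Gamma$ is a finite bipartite graph in which each vertex is *free* or carries a *colour* from $\mathbb N$, and in which no edge joins two vertices of the same colour. A *labelling* of a set $S$ of present vertices is a map $S\to\mathbb N$ that is constant along edges and agrees with the colours. The set $S$ is *admissible* if it has a labelling such that

1. every absent coloured vertex has a present neighbour whose label differs from its colour, and
2. every absent free vertex has two present neighbours with different labels.

A component of $S$ without coloured vertices may always be given a new label. Let $\mu(\Gamma)$ be the number of admissible sets; labellings are not counted.

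The *weight* $W(\Gamma)$ is the number of coloured vertices plus twice the number of free vertices. A *domino* is an edge with two coloured ends. A *relay* is a path with a free *centre* and two differently coloured *ends*. Dominoes and relays are called *pieces*. They have two and four admissible sets, respectively, so both satisfy $\mu=2^{W/2}$. A *packing* is an induced subgraph whose components are pieces. Let $\nu(\Gamma)$ be the largest weight of a packing.

**Proposition 8.** *There is a constant $0<c_0<\frac1{10}$ such that every partially coloured graph satisfies*
$$\log\mu\le \tfrac12W-c_0(W-\nu).$$

Without free vertices, the admissible sets are the maximal independent sets. The proposition is then the bipartite case of the bound of Hujter and Tuza [9], in the stable form of Kahn and Park [11].

The proof uses three operations on a graph with a labelled admissible set:

- *Delete* an absent vertex.
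- *Colour* with $a$ a free vertex that is absent or has label $a$, and erase its edges to vertices of colour $a$.
- *Settle* a present vertex $u$ of colour $a$: delete its coloured neighbours, colour its free neighbours with $a$, and remove $u$. This lowers the weight by $1+\deg u$.

After each operation, the remaining present vertices form an admissible set. A *branch* is a nonempty sequence of operations, and its *drop* $\Delta$ is the total loss of weight. A branch determines which removed vertices were present. Hence the admissible sets to which it applies inject into those of the resulting graph.

Put $s=0.7072>2^{-1/2}$ and $\beta=0.751>3s^4$. A family of admissible sets has *cost at most* $\gamma$ if it is covered by branches with $\sum s^\Delta\le\gamma$. For the computations below, note that
$$s^2<0.50014,\quad s^3<0.3537,\quad s^4<0.25014,\quad s^5<0.1769,\quad s^6<0.1251.$$

The neighbours of a free vertex fall into *classes*: the neighbours of any one colour form a class, and each free neighbour forms a class by itself.

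**Lemma 9.** *Let $x$ be a free vertex of degree $k$. The admissible sets containing $x$ have cost at most $\beta$. If all classes at $x$ have at most two elements, these sets also have cost at most*
$$s^{k+2}\Bigl(1+\sum_K e(K)\Bigr),\tag{1}$$
*where $K$ runs over the classes at $x$, and*

- *$e(K)=\beta$ for a free neighbour,*
- *$e(K)=1$ for a single coloured leaf,*
- *$e(K)=s$ for any other single coloured vertex,*
- *$e(K)=1+s$ for a class of size two.*

*If every free vertex with a coloured neighbour has degree at most three, one may take $e(K)=2s^3$ for a free neighbour.*

*Proof.* If the component of $x$ in $S$ has no coloured vertex, give $x$ a new colour and settle it. This costs $s^{k+2}$.

Otherwise take a shortest path $x=x_0,\dots,x_l$ of present free vertices such that $x_l$ has a present coloured neighbour, say of colour $a$. This path is induced. Let $L_i$ consist of the neighbours of $x_i$ that differ from $x$ and are adjacent to none of $x_0,\dots,x_{i-1}$. Let $K\ne\emptyset$ be the set of vertices of colour $a$ in $L_l$.

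The coloured neighbours of $x_0,\dots,x_{l-1}$ are absent. Delete them, colour $x$ with $a$, and settle $x_0,\dots,x_l$ in turn. The drop is $2+l+\sum_i|L_i|-|K|$. If $|K|=1$, its element is present, and we settle it too.

Put $e_0(K)=1$ if $|K|=1$, and $e_0(K)=s^{-|K|}$ otherwise. For an induced path $x_0,\dots,x_i$ of free vertices define recursively
$$B_i=s^{|L_i|}\Bigl(\sum_K e_0(K)+\sum_{x_{i+1}}sB_{i+1}\Bigr),$$
where $K$ runs over the colour classes in $L_i$ and $x_{i+1}$ over the free vertices in $L_i$. The total cost of all branches is at most $s^2(s^k+B_0)$.

We claim that $B_i\le3s^3$. By backward induction, $sB_{i+1}\le\beta<1$. If all colour classes in $L_i$ have size at most four, then $e_0(K)\le|K|$, and so $B_i\le|L_i|s^{|L_i|}\le3s^3$. If a class has size $r\ge5$, then $B_i=s^{|L_i|-r}+s^rB'$, where $B'$ is the same expression without that class. This equals $1$ if $|L_i|=r$. Otherwise it is at most $s+3s^8<1$, by induction on the number of classes. The claim follows.

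Hence $s^k+B_0\le(k+1)s^k\le3s^2$ for $k\le4$, and $s^k+B_0\le s^5+3s^3<3s^2$ for $k\ge5$. This gives the bound $\beta$.

For (1) we refine the branches with $l=0$. Since there are no triangles, the elements of $K$ have only lost their edges to $x$. If $K$ is a single vertex that was not a leaf, settling it gains a further factor $s$. Suppose $|K|=2$. If neither element was a leaf, we settle the first, or we delete the first and settle the second. This replaces $s^{-2}$ by $s^{-2}(s^2+s^3)=1+s$. If one element was a leaf, it is now isolated and hence present, and we obtain $s^{-1}<1+s$.

Finally, assume the degree condition and let $i\ge1$. If $L_i$ contains a coloured vertex, then $|L_i|\le2$, and so $B_i\le2s^2$. Otherwise $B_i\le3s^3\beta<2s^2$. Thus $sB_1\le2s^3$. ∎

*Proof of Proposition 8.* Define $c_0$ by $2^{-1/2+5c_0}=s$, and use induction on $W$. Both sides are additive over components, and equality holds for pieces. So let $\Gamma$ be connected and not a piece.

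A branch colours at most $\Delta$ vertices, so it raises $\nu$ by at most $4\Delta$. By induction it applies to at most $s^\Delta2^{W/2-c_0(W-\nu)}$ sets. It therefore suffices to show that the family of all admissible sets has cost at most one. In each case below we assume that no earlier case applies.

*Case 1: $\Gamma$ is a single vertex or has no coloured vertex.* A single vertex is present. In the other situation, any given vertex is absent, or it can be given a new colour and settled. The cost is at most $s^2+s^3<1$.

*Case 2: a coloured vertex has degree at least three.* Delete it or settle it. The cost is at most $s+s^4<0.96$.

*Case 3: a free vertex $x$ has three neighbours of one colour $a$.* Either $x$ can be coloured with $a$, or it is present and these three neighbours are absent. The cost is at most $s+s^3\beta<0.98$.

*Case 4: there is a coloured leaf $u$.* Either $u$ is present, or it is absent and its neighbour $x$ is present. If $x$ is coloured, then $\deg x=2$ and the cost is at most $s^2+s^3$.

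Let $x$ be free. If $\Gamma$ is a star with $d$ coloured leaves, the cost is at most $\mu s^{d+2}$. Here $\mu\le d+2$, and $\mu=2$ when all leaves have the same colour. Since $\Gamma$ is not a relay, this cost is below one. If $\Gamma$ is not such a star, then (1), applied in $\Gamma-u$, is at most $s^{k+2}(k+\beta)<0.689$. The total cost is at most $s^2+0.689s<0.99$.

From now on all coloured vertices have degree two.

*Case 5: a free vertex $x$ has only one class, or two classes of which one is a colour class $K$.* With one class, $x$ is present, at cost at most $\beta$. With two, either a vertex of $K$ is present, or $K$ is absent and $x$ is present. For $|K|=1$ the cost is at most $s^3+s\beta<0.89$. For $|K|=2$ it is at most
$$s^3+s^4+s^2\beta<0.98.\tag{2}$$

*Case 6: a free vertex $x$ has a class $\{u,u'\}$, of colour $a$.* Let $y$ be the other neighbour of $u$. If $y$ is adjacent to $u'$, then $u$ and $u'$ are both present or both absent, at cost at most $s^3+s^2$. Otherwise there are three alternatives:

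- $x$ is present with a label other than $a$, and we delete $u$ and $u'$;
- we colour $x$ with $a$ and settle $u$;
- we colour $x$ with $a$ and delete $u$, and then $y$ is present.

In the first alternative $x$ still has at least two classes, by Case 5, and none of its neighbours is a coloured leaf. The same holds for $y$ in the third alternative, if $y$ is free. For such a vertex, (1) is at most $s^4(1+2\beta)$ for $k=2$, at most $s^5(2+s+\beta)$ for $k=3$, and at most $s^{k+2}(1+k(1+s)/2)$ for $k\ge4$. All these numbers are below $0.626$. A coloured $y$ is settled at cost $s^2<0.626$. The total cost is at most $s^3+2\cdot0.626\,s^2<0.99$.

*Case 7: a free vertex of degree $k\ge4$ has a coloured neighbour.* Delete it or apply (1). The cost is at most $s^2+s^{k+2}(1+s+(k-1)\beta)<0.996$.

*Case 8: none of the above.* Now every free vertex with a coloured neighbour has degree three. Take a coloured vertex $u$ with neighbours $x$ and $y$.

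Suppose that $x$ and $y$ are free and have a second common coloured neighbour $u'$. Then $u$ or $u'$ is present, or both are absent and $x$ is present. The cost is bounded by (2).

Otherwise, branch according to the first of $u,x,y$ that is present; at least one of them is. If $x$ and $y$ are coloured, the cost is at most $2s^3+s^4<0.96$. So let $x$ be free. By the last part of Lemma 9, the presence of $x$ in $\Gamma-u$ costs at most $s^4(1+4s^3)<0.605$. The same bound holds for $y$ in $\Gamma-u-x$: either $y$ is coloured of degree one, or it is free of degree two and not adjacent to a coloured leaf. The total cost is at most $s^3+0.605(s+s^3)<0.996$. ∎

## 4. Patterns and phases

A *pattern* $\tau$ declares each vertex of $Q_n$ to be free, coloured with some colour, or *dead*. Removing the dead vertices and the edges between vertices of equal colour gives a partially coloured graph $\Gamma_\tau$. Put $\psi=c_0n/8$. The pattern is *sparse* if all degrees in $\Gamma_\tau$ are at most $2\psi$. Its *deficit* is
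$$\eta=N-\nu(\Gamma_\tau).$$

For each pattern we fix a packing of largest weight. Since the packing is induced, it has the following property:

> **(P)** If two vertices of different pieces are adjacent in $Q_n$, then both are coloured, with the same colour.

Let $Y$ be the set of vertices of $Q_n$ not covered by the packing, and let $r$ be the number of relays. Then $\eta=|Y|-r$. Each relay spans a square of $Q_n$, whose fourth vertex is called its *corner*. By (P), corners lie in $Y$.

**Lemma 10.** *A sparse pattern satisfies $\eta\ge0$ and $\log\mu(\Gamma_\tau)\le(N-c_0\eta)/2$.*

*Proof.* Let $F$ and $D$ be the sets of free and dead vertices, and let $\xi=W-\nu$. At most $2\psi\xi$ edges of $\Gamma_\tau$ lie outside the pieces. So at least $n|F|-2r-4\psi\xi$ edges of $Q_n$ join $F$ to $D$.

A corner that is not dead is adjacent in $\Gamma_\tau$ to an end of its relay. Hence at least $r-2\psi\xi$ relays have a dead corner. Each of them gives two further edges into $D$. Altogether $n|D|\ge n|F|-8\psi\xi$, that is, $N-W\ge-c_0\xi$.

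It follows that $\eta=N-W+\xi\ge0$. By Proposition 8,
$$N-2\log\mu\ge(N-W+c_0\xi)+c_0\xi\ge c_0(N-W+\xi).\qquad∎$$

A *phase* is a pattern obtained from a version of Example 2 or 3 and two colours $a\ne b$. All $u_z$ get colour $a$ and all $u'_z$ get colour $b$. In type II, all $v_z$ are free and all $w_z$ are dead. A phase has one piece over each site. Every domino or relay in $Q_n$ belongs to exactly one phase.

Given a pattern and a phase, a site is *regular* if the piece of the phase over it, with its colours, belongs to the packing of the pattern. Let $R$ be the set of regular sites.

We use an inequality of Talagrand [16]. There is an absolute constant $c>0$ such that every $A\subseteq Q_d$ satisfies
$$\sum_{x\in A}\sqrt{h_A(x)}\ge c|A|\bigl(1-|A|/2^d\bigr),$$
where $h_A(x)$ counts the neighbours of $x$ outside $A$. Applying it to $A\cup U$, for any $U\subseteq Q_d$, gives
$$|A|\bigl(1-|A|/2^d\bigr)=O\bigl(e_U(A)+\sqrt d\,|U|\bigr).\tag{3}$$
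Here $e_U(A)$ counts the edges that leave $A$ and have no endpoint in $U$; compare [10, Corollary 2.5].

Call an edge of $Q_n$ *loose* if it has an endpoint in $Y$ and neither endpoint is a centre. Every centre has exactly $n-2$ neighbours in $Y$. So there are at most $n|Y|-(n-2)r=n\eta+2r$ loose edges.

**Lemma 11.** *For every sparse pattern and every phase,*
$$\min\{|R|,M-|R|\}=O\Bigl(\sqrt n\,\eta+\frac{M-|R|}{\sqrt n}\Bigr).$$

*Proof.* At most $4(M-|R|)$ centres lie over irregular sites. In type II, each regular fibre contains one centre and two loose edges. Hence at most $n\eta+8(M-|R|)$ loose edges join different fibres. Call a site *heavy* if at least $n/5$ loose edges leave its fibre. There are $O(\eta+(M-|R|)/n)$ heavy sites. By (3), it suffices to show that if $z\in R$ and $y\notin R$ are adjacent, then one of them is heavy.

First, a loose edge joins the two fibres. This is clear if $u_y$ or $u'_y$ lies in $Y$. Otherwise these vertices have the colours $a$ and $b$, by (P). In type I they would then form a domino, and $y$ would be regular. In type II, if $v_y$ were a centre, its ends would be $u_y$ and $u'_y$, and again $y$ would be regular. So the edge $w_zv_y$ is loose.

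Suppose that $z$ is not heavy. By the previous paragraph, $z+e_j\in R$ for at least $m-n/5$ directions $j$. Let $xx'$ be the loose edge just found, with $x$ over $z$, and take such a direction $j$.

If $x$ is $u_z$ or $u'_z$, then $x'\in Y$, and $x'+e_j$ is not a centre, by (P). If $x=w_z$, then $x'$ is not a centre, while $x+e_j$ is one, so that $x'+e_j\in Y$. In both cases the edge from $x'$ to $x'+e_j$ is loose. Thus $y$ is heavy. ∎

The next lemma finds a phase to which Lemma 11 can be applied. It combines random restrictions, in the manner of [3], with Friedgut's argument for juntas [5].

**Lemma 12.** *If a sparse pattern has $\eta\le N(\log n)^2/n$, then some phase satisfies $M-|R|\le M/\log n$.*

*Proof.* Let $f(x)$ be the colour of $x$ if $x$ is a coloured vertex of a piece, and let $f(x)=*$ otherwise. Call an edge *sensitive* if $f$ differs at its endpoints. A sensitive edge lies in a piece, or it is a loose edge between a coloured vertex of a piece and $Y$. So there are $O(N\log^2n)$ sensitive edges.

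Let $U$ be the set of vertices on at least $n/10$ loose edges. Then $|U|=O(N\log^2n/n)$. A coloured vertex $x\notin U$ of a piece has at most one neighbour in $Y\setminus U$. Indeed, given two such neighbours $y,y'$, choose a direction $j$ in which the edges at $x,y,y'$ are not loose. Then $x+e_j$ is covered and adjacent to the two centres $y+e_j$ and $y'+e_j$, contrary to (P). Hence at most $2N$ sensitive edges avoid $U$.

Let $f_c$ be the indicator function of $f^{-1}(c)$. The Fourier coefficients define a probability measure $\sigma(T)=\sum_c\hat f_c(T)^2$ on the subsets $T\subseteq[n]$. Let $A$ be the union of a uniformly random collection of level sets of $f$. Independently, choose a random subcube: each coordinate varies with probability $1/d$, and the others are fixed uniformly. The expected variance of the indicator of $A$ on this subcube is
$$\tfrac14\sum_T\bigl(1-(1-1/d)^{|T|}\bigr)\sigma(T).$$
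By (3), it is $O(1/d+\sqrt n\,|U|/N)=O(1/d)+o(1)$. So, with $\delta=1/40$, we can fix a constant $d$ such that $\sigma(|T|>d)\le\delta$.

By the hypercontractive inequality [12, Chapter 9], the part of degree at most $d$ of a function $\phi$ with values in $\{0,\pm1\}$ satisfies
$$\|\phi^{\le d}\|_2^2\le3^d\|\phi\|_{4/3}^2=3^d\|\phi\|_2^3.\tag{4}$$
Call a value $c$ *rare* if $f^{-1}(c)$ has density at most $\delta^29^{-d}$. Summing (4) over the corresponding $f_c$ shows that the rare values have total density at most $\delta+\sigma(|T|>d)\le2\delta$.

Let $NI_i$ be the number of sensitive edges in direction $i$, and let $J=\{i:I_i\ge\log^{-6}n\}$. Then $|J|=O(\log^8n)$. Applying (4) to the functions $f_c(x)-f_c(x+e_i)$ gives
$$\sigma(|T|\le d,\ T\not\subseteq J)=O\Bigl(\sum_{i\notin J}I_i^{3/2}\Bigr)=o(1).$$
Thus $\sigma(T\not\subseteq J)\le2\delta$. This number is the probability that $f$ differs at two random vertices that agree on $J$. Taking the most frequent value of $f$ for each assignment on $J$, we obtain a function $g$ of the coordinates in $J$ that differs from $f$ on at most $2\delta N$ vertices.

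There are at least $(N-\eta)/4$ pieces. So at least $N/8$ of them have no rare colour and satisfy $f=g$ on all their vertices. Their edges have directions in $J$, and they use a bounded number of colours. Hence they belong to $O(|J|^2)$ phases, and some phase has $|R|=\Omega(N/\log^{16}n)$. Lemma 11 now gives $M-|R|=O(N\log^2n/\sqrt n)$. ∎

## 5. Robustness structures and patterns

Let $S\subseteq Q_n$ carry a labelling $\ell$ that is constant on blocks. We say that $S$ *fits* a pattern $\tau$ if no present vertex is dead and every present coloured vertex has its colour as label. Let $d_\tau(x,c)$ be the number of neighbours of $x$ that are free or have a colour other than $c$.

To *reveal* a present vertex $x$ means to give the colour $\ell(x)$ to its free neighbours and to declare dead its neighbours of any other colour. This changes $d_\tau(x,\ell(x))$ vertices, and $S$ still fits. The numbers $d_\tau$ never increase, and no vertex changes more than twice.

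A pattern that $S$ fits is *refined* in two steps.

1. As long as some present vertex $x$ has $d_\tau(x,\ell(x))\ge\psi$, reveal it.
2. Treat simultaneously all vertices $x$ of degree greater than $2\psi$ in $\Gamma_\tau$. If $x$ is free and $d_\tau(x,c)<\psi$ for some $c$, give it the colour $c$. Otherwise declare it dead.

The colour $c$ in Step 2 is unique, since $d_\tau(x,c)+d_\tau(x,c')\ge\deg x$ for $c\ne c'$. Therefore $S$ fits the refined pattern. This pattern is sparse, and it is determined by the initial pattern, the set of revealed vertices and their labels.

To keep labels cheap, we let different blocks share a label. An absent vertex is *blind* if all its present neighbours have the same label. If $S$ fits $\tau$ and all blind vertices are dead, then $S$ is admissible in $\Gamma_\tau$.

Given a phase and two distinct blocks $A,B$ of a maximal structure, a present vertex is *wrong* if it is a vertex $u_z\notin A$, a vertex $u'_z\notin B$, or a vertex $w_z$. A site with a wrong vertex is a *defect*.

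**Definition 13.** A maximal structure is *close* to a phase if there are distinct blocks $A,B$, each with more than two elements, and a set $Z$ of at most $M/\log n$ sites, such that every defect has at most $n/5$ neighbours outside $Z$.

This definition does not depend on the colours of the phase.

**Proposition 14.** *All but $o(2^{N/2})$ maximal structures are close to a phase.*

*Proof.* Let $\mathcal S$ be a maximal structure. Give the blocks of size at least $N/n^6$ distinct labels from a first set of $n^6$ labels. Give the other blocks independent uniform labels from a second set of $n^6$ labels.

The expected number of blind vertices is at most $N/n^6$. The expected sum of $|\ell^{-1}(c)|^2$ over the second set is at most $2N^2/n^6$. So we can fix a labelling with at most $3N/n^6$ blind vertices, in which each label of the second set occurs at most $3N/n^3$ times.

Refine the pattern in which all vertices are free, and then declare the blind vertices dead. At most $2N/\psi$ vertices are revealed. As $\mathcal S$ varies, only $2^{O(N\log n/n)}$ patterns $\tau$ arise. By Lemma 10, those with $\eta>N\log^2n/n$ account for $o(2^{N/2})$ structures.

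For every other structure take the phase from Lemma 12, and let $Z$ be the set of irregular sites. At least $N/5$ vertices have colour $a$ in $\tau$. Each of them is within distance two of a revealed vertex with label $a$. Hence $|\ell^{-1}(a)|\ge N/(5n^2)$, and $a$ is the label of a single large block $A$. Likewise $b$ is the label of a single large block $B$.

A wrong vertex over $z$ has a neighbour in $\Gamma_\tau$ over every regular site adjacent to $z$. Since $\tau$ is sparse, there are at most $2\psi\le n/5$ such sites. ∎

## 6. Clusters of defects

Fix a phase, with colours $1$ and $2$. For each maximal structure close to it, fix $A$, $B$ and $Z$, and let $E$ be the set of defects. For a set $K$ of sites, write $\mathcal N(K)$ for the set of its neighbours, $\overline K=K\cup\mathcal N(K)$, and $\partial K=\overline K\setminus K$. Let $q\in\{2,4\}$ be the number of standard contents.

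Maximality gives two rules.

- If $y\notin E$, then $u_y$ is present if and only if it sees no block other than $A$. The same holds for $u'_y$ and $B$.
- In type II, $v_y$ is present if and only if it sees at most one block.

In particular, all sites outside $\overline E$ have standard contents.

Join two defects if their distance is at most $10$. The resulting components are called *clusters*. A cluster is *small* if it has at most $2n^2$ sites, and *large* otherwise. The *decoration* of a cluster records which vertices over it are present, which of them lie in $A$ or in $B$, and which lie in a common block.

**Lemma 15.** *The decoration of a cluster $K$ leaves at most $q/2$ possible contents at each site $y\in\partial K$. The sum of $2^{-|\partial K|}$ over all possible decorated clusters with one site is $O(1)$. The sum over all other decorated small clusters is $o(1)$.*

*Proof.* Suppose that $u_y$ has a wrong neighbour, so that $u_y$ is absent. In type I the first rule then determines $u'_y$. In type II the choice for $u'_y$ determines $v_y$. The case that $u'_y$ has a wrong neighbour is symmetric. In the remaining case $v_y$ is adjacent to a present vertex $w_z$, so its block is known if it is present. Then the choice for $v_y$ determines $u_y$ and $u'_y$.

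In a graph of maximum degree $d$, at most $(ed)^k$ connected sets of size $k$ contain a given vertex. Hence there are at most $M2^{O(k\log n)}$ decorated small clusters of size $k$. For $k=1$ there are $O(M)$, each with $|\partial K|=m$.

Two sites have at most two common neighbours. So $|\partial K|\ge km-k^2\ge m+km/5$ for $2\le k\le m/10$. For $m/10<k\le2n^2$ we use Harper's theorem [7]: among sets of size $k$, an initial segment of the simplicial order minimizes $|\overline K|$. The strings in this segment have at most three ones. Counting their upper neighbours gives $|\overline K|\ge k(m-3)/4$, and again $|\partial K|\ge m+km/5$. Summing over $k\ge2$ proves the last statement. ∎

**Proposition 16.** *The number of maximal structures close to a given phase is $O(2^{N/2})$. All but $o(2^{N/2})$ of them have only clusters of size one. Among the latter, at most $2^{N/2}C^p/p!$ have exactly $p$ defects, where $C$ is an absolute constant.*

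*Proof.* Let $E_0$ and $E_1$ be the unions of the small and of the large clusters. We describe $E_0$ exactly and approximate $E_1$ by a pattern.

*Step 1: locating the large clusters.* Starting from $P=\emptyset$, add a site of $E_1$ to $P$ as long as some such site has at least $m/2$ neighbours outside $\mathcal N(P)$. Let $E'$ be the set of sites with more than $m/2$ neighbours in $\mathcal N(P)$. Then $E_1\subseteq E'$, every site of $E'$ is within distance two of $P$, and
$$\tfrac12m|P|\le|\mathcal N(P)|,\qquad |E'|\le2|\mathcal N(P)|\le2m|P|.\tag{5}$$
Each site of $P$ added at least $m/2-n/5\ge n/4$ sites of $Z$ to $\mathcal N(P)$. Hence $|E'|\le8|Z|=o(M)$.

The same double counting as in (5) gives $|K|\le2m|P\cap K|$ for each large cluster $K$. Thus $|P\cap K|\ge n$. Moreover, $P\cap K$ is connected by steps of length at most $14$. So $P$ is a union of at most $|P|/n$ such connected sets, and there are $2^{O(t\log n)}$ possibilities for $P$ with $|P|=t$.

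*Step 2: the pattern.* Label $A$ with $1$ and $B$ with $2$. Label the other blocks independently and uniformly from $n^6$ further labels. At most $8n^2|P|$ vertices lie over $\overline{E'}$, so we can fix a labelling for which at most $|P|$ of them are blind.

Let $\tau_0$ be the phase with all vertices over $E'$ made free. The set $\mathcal S^-$ of present vertices that do not lie over $E_0$ fits $\tau_0$. Reveal one wrong vertex over each site of $P$, refine with respect to $\mathcal S^-$, and declare dead the blind vertices of $\mathcal S$ over $\overline{E'}$. Call the result $\tau$, and let $k\ge|P|$ be the number of revealed vertices. If there is no large cluster, then $k=0$ and $\tau$ is the phase.

A vertex $x\in\mathcal S^-$ not over $\overline{E'}$ has $d_{\tau_0}(x,\ell(x))\le2$, so it is never revealed. Therefore at most $2^{O(k\log n)}$ patterns arise for each $k\ge1$. Also, $\tau$ agrees with the phase at distance greater than four from $P$. In particular, the pieces over $\overline{E_0}$ are components of $\Gamma_\tau$.

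After these components are removed, the remaining part of $\mathcal S$ is admissible in the remaining graph. Indeed, over $\overline{E'}$ all blind vertices are dead. Over a site outside $\overline{E'}\cup\overline{E_0}$, an absent $u_y$ sees a block other than $A$, an absent $u'_y$ sees a block other than $B$, and an absent $v_y$ sees both $A$ and $B$. In each case the present neighbours involved belong to $\mathcal S^-$, which fits $\tau$.

By Lemma 15, the number of structures with a given $\tau$ and given decorated small clusters is thus at most
$$\mu(\Gamma_\tau)\,q^{-|\overline{E_0}|}(q/2)^{|\partial E_0|}\le\mu(\Gamma_\tau)\prod_{K\text{ small}}2^{-|\partial K|}.\tag{6}$$

*Step 3: the deficit.* Let $R$ be the set of regular sites for $\tau$ and the given phase. Revealing a wrong vertex makes all adjacent sites irregular. So $|\mathcal N(P)|\le M-|R|$. Every vertex changed by a revelation lies over $E'$ or over an irregular site. Hence
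$$(k-|P|)\psi\le8\bigl(|E'|+M-|R|\bigr).$$
Together with (5), this gives $M-|R|=\Omega(kn)$.

If $|R|\ge M/2$, Lemma 11 yields $\eta=\Omega((M-|R|)/\sqrt n)$. Suppose that $|R|<M/2$. The pieces that meet a fibre over $E'$ have total weight $o(N)$. Every other piece lies in one fibre, and an irregular fibre outside $E'$ carries at most half the weight of a regular one. So $\eta\ge N/5$. In both cases $\eta=\Omega(k\sqrt n)$.

*Step 4: summation.* By Lemma 15, the products in (6) have a bounded sum over all families of decorated small clusters. By Lemma 10, the number of structures with a large cluster is therefore at most
$$O(2^{N/2})\sum_{k\ge1}2^{O(k\log n)-\Omega(k\sqrt n)}=o(2^{N/2}).$$
Without large clusters we have $\mu(\Gamma_\tau)=2^{N/2}$, and the remaining statements follow from (6) and Lemma 15. ∎

## 7. Isolated defects

Fix a phase of type II, and consider a structure close to it whose clusters all have size one. Let $z$ be a defect. The two rules of Section 6 determine the possible contents at $z$ and at its neighbours.

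If $u_z$ and $u'_z$ are both wrong, every neighbour has content $v$. If $u_z$ and $w_z$ are wrong and lie in $B$, every neighbour has content $vu'$; the situation with $u,A$ and $u',B$ exchanged is symmetric. Such a defect contributes a factor $4^{-m}$ instead of $2^{-m}$ in (6). Hence only $o(2^{N/2})$ structures contain one.

The other defects are listed below. A *kind* of defect consists of a row and one content at $z$. The last column counts the kinds, including those obtained by exchanging $u,A$ with $u',B$.

| wrong vertices at $z$ | content at $z$ | contents at the neighbours | kinds |
|---|---|---|---|
| $u$ | $uv$, $uu'$, $uvu'$ | $v$, $vu'$ | 6 |
| $w$, in $A$ | $uvw$, $vw$ | $uv$, $uu'$ | 4 |
| $w$, not in $A\cup B$ | $vw$ | $v$, $uu'$ | 1 |
| $u$ and $w$, not in $B$ | $uvw$ | $v$, $u'$ | 2 |

A *candidate* with $p$ defects consists of a set $E$ of $p$ sites at mutual distance greater than $10$, one of the $13$ kinds at each of them, one of the two listed contents at each neighbour, and standard contents elsewhere. For fixed $p$, the number of candidates is
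$$(1+o(1))\frac{M^p}{p!}\,13^p\,2^{mp}\,4^{M-p(m+1)}=(1+o(1))\frac{(13/4)^p}{p!}\,2^{N/2}.\tag{7}$$

Call a site *far* if its distance from $E$ is at least three. A far site $z$ is *bad* in each of the following situations, where $y$ ranges over the neighbours of $z$:

1. All $u_y$ are absent, or all $u'_y$ are absent.
2. All $u_y$ are present and $u'_z$ is absent, or all $u'_y$ are present and $u_z$ is absent.

The candidate that comes from a structure has no bad site. For example, if all $u_y$ are absent, then $u_z$ is either absent and sees only one block, or it lies in a block of size at most two and is wrong. If all $u_y$ are present and $u'_z$ is absent, then $w_z$ sees no block other than $A$.

**Lemma 17.** *For fixed $p$, a fraction $e^{-3}+o(1)$ of the candidates with $p$ defects have no bad site. After discarding $o(2^{N/2})$ of these, the remaining ones are maximal structures, and their defects and kinds can be read off from their sets of present vertices.*

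*Proof.* Fix the defects and their kinds, and choose the other contents independently and uniformly. A far site is bad with probability
$$2\cdot2^{-m}+2\cdot2^{-m-1}+O(4^{-m}),$$
so the expected number $\lambda$ of bad sites tends to $3$. The event that a site is bad is independent of the family of such events at distance greater than two. Two distinct sites are both bad with probability $O(4^{-m})$, as they have at most two common neighbours.

By the Chen–Stein bound [1, Theorem 1], the probability that none of the events $\mathcal B_z$ of being bad occurs differs from $e^{-\lambda}$ by at most
$$\sum_{d(y,z)\le2}\Pr(\mathcal B_y)\Pr(\mathcal B_z)+\sum_{0<d(y,z)\le2}\Pr(\mathcal B_y\cap\mathcal B_z)=O(Mm^24^{-m}).$$
This proves the first statement.

By a union bound, the following conditions hold with probability $1-o(1)$. We discard the candidates that violate them.

- (a) Every site at distance one or two from $E$ has all four standard contents among its neighbours outside $\overline E$.
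- (b) Every defect has both listed contents among its neighbours.
- (c) Every far site has at least two neighbours whose content is not $uu'$.

Take a remaining candidate without bad sites. Give the label $A$ to the present vertices $u_z$ that are not wrong, and $B$ to the present vertices $u'_z$ that are not wrong. At a defect of a tabulated kind, give the wrong vertices the label $B$ if the content is $uvu'$, the label $A$ in the second row, and a common new label otherwise. Treat the mirrored kinds symmetrically. Give each present $v_z$ the label of its present neighbours, or a new label if it has none. This labelling is constant along edges. It therefore suffices to show that every absent vertex sees two labels.

At a standard site, an absent $v_z$ sees $A$ and $B$. An absent $u_z$ sees the label of $v_z$, which is not $A$. It also sees $A$, by (a) or because $z$ is not bad. The same argument applies to $u'_z$. At a defect and at its neighbours, the claim follows row by row from the table, using (a) and (b). Condition (a) also handles $w_z$ at distance two from $E$.

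There remains $w_z$ for a far site $z$. By (c), it has at least two present neighbours $v_y$. If these all have the same label, this label is $A$ or $B$, say $A$. Then all $u_y$ are present. Since $z$ is not bad, $u'_z$ is present, and so $w_z$ also sees $B$.

Finally, the defects are exactly the sites where $w_z$ is present, or where $u_z$ or $u'_z$ is present without a present neighbour outside its fibre. By (b), the contents at and around a defect determine its kind. ∎

*Proof of Theorem 4.* By Propositions 14 and 16, only $O(n2^{N/2})$ maximal structures are not close to a phase of type II.

For one phase of type II, Proposition 16 allows us to truncate the number of defects at a large constant, with an error that is an arbitrarily small multiple of $2^{N/2}$. By (7) and Lemma 17, the number of structures close to this phase is therefore at most
$$\Bigl(e^{-3}\sum_{p\ge0}\frac{(13/4)^p}{p!}+o(1)\Bigr)2^{N/2}=\bigl(e^{1/4}+o(1)\bigr)2^{N/2}.$$
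Up to colours there are $2n(n-1)$ such phases. This proves the upper bound.

For the lower bound, fix $p_0$ and take the maximal structures with at most $p_0$ defects supplied by Lemma 17. Within one phase they are distinct. The sets of dead vertices of two different versions of Example 3 are different affine subspaces of codimension two. So at least $N/8$ vertices are dead in the second version but not in the first. A random candidate of the first version contains more than $p_0$ of these vertices with probability $1-2^{-\Omega(N)}$, and it is then not a candidate of the second with at most $p_0$ defects. Thus the overlaps between phases are negligible. Letting $p_0\to\infty$ gives the matching lower bound. ∎

*Proof of Theorem 5.* By Theorem 4 and Propositions 14 and 16, almost every maximal structure is close to a phase of type II and has at most $\frac14\log n$ defects. Its contents outside $\overline E$ are standard. So it differs from a relay set in at most $4|\overline E|\le n\log n$ states.

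By the Chernoff bound, only a fraction $2^{-\Omega(N/n^2)}$ of the relay sets of a phase use some standard content with a frequency outside $\frac14\pm\frac1n$. Changing at most $n\log n$ states multiplies their number by at most $2^{O(n^2\log n)}$. Hence, in almost every maximal structure, each standard content occurs $(\frac14+o(1))M$ times.

The contents $uv$ and $uu'$ contribute two vertices and one vertex to $A$, respectively. Thus $|A|=(\frac34+o(1))M=(\frac3{16}+o(1))N$, and the same holds for $B$. The content $v$ gives $(\frac1{16}+o(1))N$ blocks of size one. Every block other than $A$ and $B$ with more than one element contains a wrong vertex, and there are at most $3|E|\le\log n$ wrong vertices. ∎
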